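# Rounding-Based Optimization for Lossless and Near-Optimal $\ell_p$-Norm Metric Differential Privacy in Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

*Metric differential privacy (mDP)* on a continuous domain imposes infinitely many constraints. Qiu (2026) reduces them to finitely many by optimizing at a grid of anchors and interpolating. That guarantee turns an anchor budget $\epsilon$ into $2\epsilon$, and it requires a fixed split of the budget among the coordinates.

In this paper, we remove both losses by rounding the secret to a random anchor. Under Qiu's hypothesis, a three-point rounding rule gives $(\epsilon,d_p)$-mDP on every grid. A trigonometric rule then removes the budget split. For every $p\in[1,\infty]$, every prior and every nonnegative loss, it yields a finite convex program whose solution is $(\epsilon,d_p)$-mDP on the whole domain and is within a factor $e^\eta$ of the best such mechanism. On $[0,D]^N$ with $p$ fixed and $\eta$ small, $O(N^{1/p}\epsilon D/\eta)$ anchors per axis suffice. A matching lower bound holds for a class of schemes that includes both rounding and log-convex interpolation.

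## 1 Introduction

Metric differential privacy [3] requires nearby secrets to produce similar output distributions. Its best-known application is location privacy [4]. On a finite domain, the mechanism with the least expected loss solves a linear program (LP) [5]. On a continuous domain, this program is infinite. Solving it on a grid and snapping each secret to the nearest grid point breaks privacy at cell boundaries.

Qiu [1] restores privacy by interpolating log-probabilities between the grid points, called *anchors*. The main guarantee [1, Theorem 2 and Proposition 3] starts from per-axis constraints that compose to $\epsilon$ and gives $(2\epsilon,d_p)$-mDP. The later extension framework of Liu and Qiu [2] also halves the directional budgets in its seed optimization and composes them dimension-wise. The general extension theorem of Borgs et al. [6] has the same factor 2. To our knowledge, no earlier method is both exactly private on a multi-dimensional continuous domain and provably near-optimal for every prior and loss.

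**Our contributions.** We round the secret to a random anchor and draw the output from that anchor's distribution. This needs no normalization, and the expected loss is exactly linear in the decision variables. The difficulty is to choose rounding probabilities that cost no privacy and still allow every private mechanism to be approximated.

- **No factor 2.** Under the hypothesis of [1], a three-point rule gives $(\epsilon,d_p)$-mDP for every $p$, dimension and cell size (**Theorem 1**). This rule smooths the anchor distributions. If they must be reproduced exactly, some loss is unavoidable. For that case we give a factor strictly below 2 that is optimal for $p=1$.
- **Near-optimality for every $p$.** Dimension-wise composition can be exponentially far from optimal, however fine the grid is (**Proposition 1**). Our main result replaces it by one norm constraint per anchor and output. The resulting mechanisms are $(\epsilon,d_p)$-mDP, and they approximate *every* $(\epsilon,d_p)$-mDP mechanism pointwise and multiplicatively (**Theorem 2**).
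- **An optimal number of anchors.** For fixed $p$ and small $\eta$, our grid has the optimal number of anchors per axis up to a constant independent of the dimension (**Theorem 3**).

Section 2 states the problem and Section 3 describes the framework. Sections 4 and 5 construct the one-dimensional and multi-dimensional rules. Section 6 gives the lower bound, Section 7 covers related work, and Section 8 concludes. Full proofs are in the Appendix.

## 2 Preliminaries

### 2.1 $\ell_p$-norm mDP

The secret domain is the box $\mathcal X=\prod_{\ell=1}^N[0,D_\ell]$, with volume $|\mathcal X|$ and metric $d_p(x,x')=\|x-x'\|_p$. Let $1/p+1/q=1$ and $\epsilon>0$. As in [1], the output domain $\mathcal Y$ is finite. A *mechanism* $z$ assigns a distribution $z(\cdot\mid x)$ on $\mathcal Y$ to each $x\in\mathcal X$.

**Definition 1 ($(\epsilon,d_p)$-mDP).** A function $f\ge0$ is *$\epsilon$-log-Lipschitz* if $f(x)\le e^{\epsilon d_p(x,x')}f(x')$ for all $x,x'$. A mechanism is *$(\epsilon,d_p)$-mDP* if each function $z_y=z(y\mid\cdot)$ is $\epsilon$-log-Lipschitz.

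Nonnegative combinations and averages of $\epsilon$-log-Lipschitz functions are $\epsilon$-log-Lipschitz. For a $C^1$ function $f\ge0$ on a box or on $\mathbb R^N$, the property is equivalent to

$$\|\nabla f\|_q\le\epsilon f.\tag{1}$$

Necessity follows by taking directional derivatives. For sufficiency, (1) makes $\ln(f+\delta)$ $\epsilon$-Lipschitz for every $\delta>0$.

Let $F$ be the Laplace distribution function: $F(u)=e^u/2$ for $u\le0$ and $F(u)=1-e^{-u}/2$ for $u\ge0$. Write TV for total variation distance.

**Lemma 1 (Binary Events).** For $f:\mathcal X\to(0,1)$, both $f$ and $1-f$ are $\epsilon$-log-Lipschitz if and only if $F^{-1}\circ f$ is $\epsilon$-Lipschitz. Consequently, every $(\epsilon,d_p)$-mDP mechanism satisfies

$$\mathrm{TV}\big(z(\cdot\mid x),z(\cdot\mid x')\big)\le1-e^{-\epsilon d_p(x,x')/2}\le\tfrac\epsilon2 d_p(x,x').\tag{2}$$

**Threat model.** The adversary knows the mechanism and sees its output. Internal randomness, including the sampled anchor, stays hidden.

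### 2.2 Perturbation Discretization and Optimization

Let $\mu$ be any prior on $\mathcal X$, possibly discrete. Let $L(x,y)\ge0$ be a loss that is $\mu$-integrable in $x$. Define

$$\mathcal L(z)=\sum_y\int L(x,y)z(y\mid x)\,d\mu(x),\qquad \mathrm{OPT}=\inf\{\mathcal L(z): z\text{ is }(\epsilon,d_p)\text{-mDP on }\mathcal X\}.$$

Divide axis $\ell$ into $m_\ell$ intervals of length $\Delta_\ell=D_\ell/m_\ell$, and put $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_N)$. The cell corners form the anchor set $\hat{\mathcal X}$, of size $n=\prod_\ell(m_\ell+1)$. Two anchors are *$\ell$-neighbors* if they differ by one step along axis $\ell$. A *table* $Z$ assigns a distribution $Z(\cdot\mid a)$ to each anchor $a$.

The hypothesis of [1, Theorem 2] is that there are budgets $\epsilon_1,\dots,\epsilon_N$ with

$$Z(y\mid a)\le e^{\epsilon_\ell\Delta_\ell}Z(y\mid a')\ \text{ for all }y,\ \ell\text{ and }\ell\text{-neighbors }a,a',\qquad\|(\epsilon_\ell)_\ell\|_q\le\epsilon.\tag{3}$$

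Under (3), that theorem shows that the multilinear interpolant of $\ln Z$ is $\epsilon$-Lipschitz. Exponentiating and normalizing gives $(2\epsilon,d_p)$-mDP [1, Proposition 3]. We take all $\epsilon_\ell>0$, since a zero budget makes the table constant along that axis.

### 2.3 Limitations of Dimension-Wise Composition

Call a mechanism *axis-certified* if it is $\epsilon_\ell$-mDP along every line parallel to axis $\ell$, for fixed budgets with $\|(\epsilon_\ell)_\ell\|_q\le\epsilon$. The mechanisms that [1] produces for target budget $\epsilon$ are axis-certified. Indeed, both the interpolant and its normalizer are $(\epsilon_\ell/2)$-log-Lipschitz along axis $\ell$.

**Proposition 1 (Cost of a Fixed Budget Split).** On $[0,D]^N$ there are a prior and a 0–1 loss such that every axis-certified mechanism satisfies

$$\mathcal L(z)\ge\frac1N\exp\Big(\frac{\epsilon D}{2}\big(1-N^{-1/q}\big)\Big)\,\mathrm{OPT}.$$

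For $p>1$ and $N\ge2$, this ratio grows exponentially with $\epsilon D$. Near-optimality therefore needs a different privacy certificate, even after the factor 2 is removed.

## 3 Framework

A *rounding rule* $K$ assigns a distribution $K(x,\cdot)$ on $\hat{\mathcal X}$ to every secret $x$. Our framework has three steps, parallel to those of [1].

① **Domain partitioning.** Choose the grid and the rule $K$. Neither depends on the prior or the loss.

② **Anchor perturbation optimization.** Optimize a table $Z$ under finitely many convex constraints.

③ **Randomized rounding.** On input $x$, draw $a\sim K(x,\cdot)$ and release $y\sim Z(\cdot\mid a)$.

The resulting mechanism and its loss are

$$KZ(y\mid x)=\sum_aK(x,a)Z(y\mid a),\qquad\mathcal L(KZ)=\sum_{a,y}Z(y\mid a)\int K(x,a)L(x,y)\,d\mu(x).\tag{4}$$

All our rules round the coordinates independently. A release therefore reads one row of the table, whereas log-convex interpolation combines $2^N$ rows.

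**Intuition behind the rounding design.** Condition (1) is convex in the pair $(f,\nabla f)$. It holds everywhere if each such pair is a nonnegative combination of pairs that satisfy it. In one dimension, exponential splines let us check (1) at cell midpoints only. In higher dimensions, trigonometric weights let us average the value and all partial derivatives with the *same* coefficients, so we can check (1) at the anchors only.

## 4 One-Dimensional Rounding and Privacy Composition

Consider anchors $0,\Delta,\dots,m\Delta$ and put $t=\epsilon\Delta$. Call a nonnegative sequence $c_0,\dots,c_m$ *admissible* if $c_j\le e^tc_{j'}$ whenever $|j-j'|=1$. A rounding rule maps this sequence to the function $x\mapsto\mathbb E\,c_{j(x)}$, where $j(x)$ is the random index chosen on input $x$.

**Definition 2 (Three-Point Rule).** Write $x=j\Delta+u$ with $|u|\le\Delta/2$, and let

$$w(u)=\frac{\cosh(\epsilon(u+\Delta/2))-1}{2(\cosh t-1)}\in[0,\tfrac12].$$

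Choose $j+1$ with probability $w(u)$, choose $j-1$ with probability $w(-u)$, and choose $j$ otherwise. Replace the indices $-1$ and $m+1$ by $0$ and $m$.

**Proposition 2 (Lossless Validity).** The three-point rule maps every admissible sequence to an $\epsilon$-log-Lipschitz function.

The next rule reproduces the anchor values exactly.

**Definition 3 (Two-Point Rule).** Let

$$\tilde\epsilon=\frac2\Delta\ln\frac{1+e^{\epsilon\Delta}}2,\qquad\alpha=\frac1{1+e^t},\qquad\rho(u)=F\big(\tilde\epsilon(u-\Delta/2)\big).\tag{5}$$

For $x=j\Delta+u$ with $0\le j<m$ and $0\le u\le\Delta$, choose $j+1$ with probability $(\rho(u)-\alpha)/(1-2\alpha)$, and choose $j$ otherwise.

**Proposition 3 (Interpolating Validity).** The two-point rule maps every admissible sequence to an $\tilde\epsilon$-log-Lipschitz interpolant. Moreover, $\epsilon<\tilde\epsilon<2\epsilon$ and $\tilde\epsilon\le\epsilon(1+\epsilon\Delta/4)$.

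In $N$ dimensions, apply either rule independently on each axis, with parameters $(\epsilon_\ell,\Delta_\ell)$. Define $\tilde\epsilon_\ell$ from these parameters by (5).

**Theorem 1 (Privacy under Axis-Wise Constraints).** Let $Z$ satisfy (3), for any $p\in[1,\infty]$ and any grid.

(a) With the three-point rule, $KZ$ is $(\epsilon,d_p)$-mDP. If $a$ is obtained by rounding each coordinate of $x$ to a nearest grid value, then $KZ(y\mid x)$ is within a factor $\exp(\sum_\ell\epsilon_\ell\Delta_\ell)$ of $Z(y\mid a)$.

(b) With the two-point rule, $KZ$ equals $Z$ on the anchors and is $(\|(\tilde\epsilon_\ell)_\ell\|_q,d_p)$-mDP. Some table satisfying (3) has no extension with budget below $\max_\ell\tilde\epsilon_\ell$. The bound is therefore optimal when $p=1$ or $N=1$.

(c) Let $p=1$ and $\epsilon_\ell=\epsilon$ for all $\ell$. With the three-point rule, minimizing $\mathcal L(KZ)$ subject to (3) is an LP whose value is at most $e^{\frac32\epsilon\|\boldsymbol\Delta\|_1}\,\mathrm{OPT}$.

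*Proof sketch.* Averaging over the other coordinates preserves admissibility along axis $\ell$. Propositions 2 and 3 therefore apply on each axis, and the bounds compose by Hölder's inequality. The full proof is in **Appendix A.4**. ∎

By part (b), the factor 1 in part (a) cannot in general be achieved by exact interpolation.

## 5 Multi-Dimensional Rounding

The mechanisms of Theorem 1(a) are still axis-certified. We now remove this restriction. Step ③ is presented before Step ② because the rounding rule determines the constraints.

### 5.1 Step ① – Domain Partitioning

Define

$$s=\max\{2,\lceil\min\{p,\ln N\}\rceil\},\qquad h=33s\|\boldsymbol\Delta\|_p,\qquad b_\ell=\max\{0,\lceil\log_2(\epsilon D_\ell)\rceil\}.$$

In particular, $s=2$ whenever $p\le2$ or $N\le7$. Call the grid *fine* if $m_\ell\ge8b_\ell2^{b_\ell}$ for every $\ell$. Fineness is needed only for the multiplicative bounds.

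Reflect $\mathcal X$ to obtain the torus $\mathbb T=\prod_\ell\mathbb R/2D_\ell\mathbb Z$. The *folding map* $\phi:\mathbb R^N\to\mathcal X$ is given by $\phi(x)_\ell=\operatorname{dist}(x_\ell,2D_\ell\mathbb Z)$. It fixes $\mathcal X$ and is 1-Lipschitz for $d_p$. It maps the lattice $\Gamma=\prod_\ell\Delta_\ell\mathbb Z/2D_\ell\mathbb Z$ onto $\hat{\mathcal X}$.

Trigonometric polynomials are taken in the variables $\pi x_\ell/D_\ell$. Put $\kappa=\prod_\ell\Delta_\ell$. If $T$ has degree at most $2m_\ell-1$ in each variable $x_\ell$, then

$$\int_{\mathbb T}T(x)\,dx=\kappa\sum_{g\in\Gamma}T(g),\tag{6}$$

because every nonconstant Fourier mode in this range sums to zero over $\Gamma$.

### 5.2 Step ③ – Randomized Rounding

We need a probability density that has low degree and is concentrated at the scale of one cell. Its tails matter because an output probability can grow exponentially with distance.

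**Proposition 4 (Concentrated Kernel).** There is an explicit probability density $J(w)=\prod_\ell J_\ell(w_\ell)$ on $\prod_\ell[-D_\ell,D_\ell]$, with each $J_\ell$ an even nonnegative trigonometric polynomial of degree at most $m_\ell-1$, such that $W\sim J$ satisfies

$$\mathbb E\|W\|_p^2\le h^2.$$

If the grid is fine, then also $\mathbb E\,e^{\epsilon\|W\|_p}\le e^{\epsilon h}$.

*Proof sketch.* A power of the Fejér kernel gives concentration near zero. A dyadic product of Fejér kernels gives exponential decay. The construction and proof are in **Appendix A.5**. ∎

**Definition 4 (Trigonometric Rule).** Extend $J$ periodically and set

$$K(x,a)=\kappa\sum_{g\in\Gamma:\ \phi(g)=a}J(x-g).$$

These weights sum to one by (6). Since $J$ is a product, sampling an anchor takes $2\sum_\ell m_\ell$ evaluations of its factors.

### 5.3 Step ② – Anchor Perturbation Optimization

For $c:\hat{\mathcal X}\to\mathbb R$, let $Sc$ be its interpolant in the span of

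$$\prod_\ell\cos(\pi k_\ell x_\ell/D_\ell),\qquad0\le k_\ell\le m_\ell.$$

This interpolant exists and is unique, since it is tensor-product polynomial interpolation in the variables $\cos(\pi x_\ell/D_\ell)$. At an anchor $a$, the derivative $\partial_\ell(Sc)(a)$ is a fixed linear combination of the $m_\ell+1$ values on the grid line through $a$ in direction $\ell$.

**Definition 5 (Gradient-Constrained Anchor Optimization).** Write $Z_y=Z(y\mid\cdot)$. Let VAL be the minimum of $\mathcal L(KZ)$ over tables $Z$ satisfying

$$\|\nabla(SZ_y)(a)\|_q\le\epsilon\,Z(y\mid a)\qquad\text{for all }a\in\hat{\mathcal X},\ y\in\mathcal Y.\tag{7}$$

This convex program has $n|\mathcal Y|$ variables, $n|\mathcal Y|$ norm constraints and $n$ normalization constraints. It can be written as an LP for $p\in\{1,\infty\}$ and is a second-order cone program for $p=2$. It needs neither a surrogate objective nor a search over budget allocations.

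**Theorem 2 (Lossless Privacy and Near-Optimality).** Let $p\in[1,\infty]$ and let $K$ be the trigonometric rule.

(a) For every table satisfying (7), $KZ$ is $(\epsilon,d_p)$-mDP on $\mathcal X$.

(b) For every $(\epsilon,d_p)$-mDP mechanism $z$ on $\mathcal X$, some table satisfying (7) has $\mathrm{TV}(KZ(\cdot\mid x),z(\cdot\mid x))\le\epsilon h$ for all $x$. If the grid is fine, the same table satisfies

$$e^{-2\epsilon h}z(y\mid x)\le KZ(y\mid x)\le e^{2\epsilon h}z(y\mid x)\qquad\text{for all }x,y.$$

(c) On a fine grid, for every prior and every nonnegative loss,

$$\mathrm{OPT}\le\mathrm{VAL}\le e^{2\epsilon h}\,\mathrm{OPT}.$$

On any grid, $\mathrm{VAL}\le\mathrm{OPT}+\epsilon h$ if $0\le L\le1$.

(d) Suppose $\mu$ has a density, and its product with each $L(\cdot,y)$ is $(G/|\mathcal X|)$-Lipschitz for $d_p$. Then, on any grid, $\mathrm{VAL}\le\mathrm{OPT}+2G\epsilon h^2$.

*Proof sketch.* By (6), rounding coincides with convolving $SZ_y$ with $J$. Convolution commutes with differentiation, so (7) implies (1) everywhere. Conversely, reflecting a private mechanism and convolving it with $J$ gives a private cosine polynomial, whose anchor values satisfy (7). Proposition 4 bounds the effect of the two convolutions. The full proof is in **Appendix A.6**. ∎

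**Corollary 1 (Approximation Scheme).** For any $\eta>0$, the choice

$$m_\ell=\max\Big\{\Big\lceil\frac{66sN^{1/p}\epsilon D_\ell}{\eta}\Big\rceil,\ 8b_\ell2^{b_\ell}\Big\}$$

gives $\mathrm{VAL}\le e^\eta\,\mathrm{OPT}$ for every prior and loss. If $\eta\le\epsilon D_\ell$ and $\eta b_\ell\le8$ for all $\ell$, then

$$n\le\prod_{\ell=1}^N\frac{67sN^{1/p}\epsilon D_\ell}{\eta}.\tag{8}$$

*Proof.* This grid is fine and has $2\epsilon h\le\eta$. Since $8b_\ell2^{b_\ell}\le16b_\ell\epsilon D_\ell$ and $s\ge2$, the first term of the maximum dominates when $\eta b_\ell\le8$. The ceiling and the extra anchor add at most $2\le sN^{1/p}\epsilon D_\ell/\eta$ per axis. ∎

**Remark.** For $p=2$, part (c) also covers any compact convex secret domain inside the box. Nearest-point projection onto that domain is 1-Lipschitz, so its mechanisms extend to the box with the same budget.

## 6 Case Study: Binary Decisions and the Number of Anchors

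Binary decisions already require essentially as many anchors as (8) uses. Let $\mathcal Y=\{0,1\}$.

**Definition 6 (Dimension of a Scheme).** A family of mechanisms has *dimension at most $n$* if there is a vector space $\mathcal V$ of functions on $\mathcal X$, with $\dim\mathcal V\le n$, such that every member has $z_1=\Psi\circ v$ for some $v\in\mathcal V$ and some nondecreasing $\Psi$.

Any rounding rule with $n$ anchors gives such a family, wherever the anchors are placed. So does the normalized log-convex interpolation of [1], because its log-odds are linear in the $n$ anchor log-odds.

**Theorem 3 (Lower Bound on the Number of Anchors).** Consider a family of $(\epsilon,d_p)$-mDP mechanisms of dimension at most $n$, where $n\ge1$. Put

$$r=\frac{N^{1/p}}{6e}\Big(\frac{|\mathcal X|}{40n}\Big)^{1/N}.$$

There are a prior and a 0–1 loss with $\mathrm{OPT}>0$ such that every member satisfies

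$$\mathcal L(z)\ge e^{\epsilon r/8}\,\mathrm{OPT}\qquad\text{and}\qquad\mathcal L(z)\ge\mathrm{OPT}+\tfrac18\big(1-e^{-\epsilon r/2}\big).$$

Hence a family that achieves the factor $e^\eta$ for every prior and loss has

$$n\ge\frac1{40}\prod_{\ell=1}^N\frac{N^{1/p}\epsilon D_\ell}{48e\,\eta}.\tag{9}$$

*Proof sketch.* Pack $40n$ pairs of secrets and give the two points of each pair opposite labels. A counting argument finds a labeling under which every member fails on a quarter of the pairs. The full proof is in **Appendix A.7**. ∎

The bounds (8) and (9) determine $n^{1/N}$ up to a factor $O(s)$. This factor is constant if either $p$ or $N$ is fixed.

## 7 Related Works

*Optimized mechanisms and extensions.* The LP formulation is due to Bordenabe et al. [5], and ElSalamouny and Gambs [9] study optimal noise functions on continuous regions. We take the anchor framework, hypothesis (3) and the Hölder composition step from Qiu [1]. Liu and Qiu [2] extend that framework to multi-stage constructions. Borgs et al. [6] extend mechanisms from arbitrary subsets with a factor 2.

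*Randomized rounding.* Chaudhuri et al. [7] apply an optimized scalar table after dithering with linear weights. Guo et al. [8] interpolate its log-probabilities instead. They obtain an $\ell_1$ guarantee $\epsilon+\epsilon'$, where $\epsilon'$ is computed numerically from the table. Rounding before a table lookup is therefore known. Our contributions are the lossless rules, the certificate (7) and the matching bounds relative to the continuous optimum. The proof of Proposition 3 uses the extremality of randomized response [10]. Lemma 1 is a form of the known link between the Laplace distribution and group privacy over many small steps [11].

*Approximation theory.* The three-point weights form an exponential B-spline [12]. Powers of the Fejér kernel are the classical Jackson kernels [13], and our tail factor is a fast decreasing polynomial in the sense of Ivanov and Totik [14]. Finite-dimensional approximation that preserves a derivative bound appears in work on Lipschitz-free spaces [15] and relative widths [16]. The counting argument in Theorem 3 follows the method used for pseudo-dimension widths [17].

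## 8 Conclusion

Randomized rounding removes the factor 2 from the anchor-based mDP guarantee. With trigonometric weights, it also approximates the continuous optimum for every prior and loss, using an essentially optimal number of anchors.

Two gaps remain. We do not know whether the factor $s$ is necessary when both $p$ and $N$ grow. For $p>1$, we also do not know whether the logarithmic term in Corollary 1 is necessary when $\eta b_\ell>8$. The constants are not optimized, the guarantees assume exact arithmetic, and we report no experiments.

## Appendix A Omitted Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Restrict $f$ to a segment parametrized by $d_p$-length. Either condition in the lemma makes $f$ Lipschitz there. Since $F'=\min\{F,1-F\}$, both conditions are equivalent to

$$|f'|\le\epsilon\min\{f,1-f\}\quad\text{almost everywhere on each segment.}$$

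Now let $f(x)$ be the probability of an output event under an $(\epsilon,d_p)$-mDP mechanism. If $f$ takes the value 0 or 1, it is constant. Otherwise, with $\tau=\epsilon d_p(x,x')$,

$$|f(x)-f(x')|\le\sup_u\big(F(u+\tau)-F(u)\big)=F(\tau/2)-F(-\tau/2)=1-e^{-\tau/2}.$$

Maximizing over events gives (2). ∎

*Proof of Proposition 1.* Give the origin mass $1/2$ and label 0. Give each of the $N$ adjacent corners mass $1/(2N)$ and label 1. The loss is 1 for reporting the wrong label and 0 otherwise.

By Lemma 1, $z_1(x)=F(\epsilon(\|x\|_p-D/2))$ defines an $(\epsilon,d_p)$-mDP mechanism. Hence $\mathrm{OPT}\le\frac12e^{-\epsilon D/2}$.

An axis-certified mechanism has an axis with $\epsilon_\ell\le\epsilon N^{-1/q}$. Apply (2) on the edge from the origin along that axis. The error probabilities at its two ends sum to at least $e^{-\epsilon_\ell D/2}$. The loss is therefore at least $\frac1{2N}\exp(-\epsilon DN^{-1/q}/2)$. ∎

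### A.2 Proof of Proposition 2: Lossless Validity

Setting $c_{-1}=c_0$ and $c_{m+1}=c_m$ preserves admissibility. For $0\le j\le m$ and $|u|\le\Delta/2$, the rule gives

$$f(j\Delta+u)=c_j+w(u)(c_{j+1}-c_j)+w(-u)(c_{j-1}-c_j)\ge0.$$

We use this formula on all of $[-\Delta/2,(m+\frac12)\Delta]$. The weight function satisfies

$$w(-\Delta/2)=w'(-\Delta/2)=0,\qquad w(\Delta/2)=\tfrac12,\qquad w'(\Delta/2)=\tfrac\epsilon2\coth(t/2).$$

At a midpoint $(j+\frac12)\Delta$, each adjacent piece therefore gives

$$f=\frac{c_j+c_{j+1}}2,\qquad f'=\frac\epsilon2\coth(t/2)\,(c_{j+1}-c_j).$$

Thus $f$ is $C^1$. Admissibility is equivalent to $|c_{j+1}-c_j|\le\tanh(t/2)(c_j+c_{j+1})$. Hence $|f'|\le\epsilon f$ at both ends of every piece.

On a piece, $f=A+Be^{\epsilon u}+Ce^{-\epsilon u}$ for constants $A,B,C$. So

$$\epsilon f+f'=\epsilon(A+2Be^{\epsilon u}),\qquad\epsilon f-f'=\epsilon(A+2Ce^{-\epsilon u}).$$

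Both expressions are monotone in $u$ and nonnegative at the two ends. They are therefore nonnegative throughout, which is (1). ∎

### A.3 Proof of Proposition 3: Interpolating Validity

By (5), $\rho$ increases from $\rho(0)=\alpha$ to $\rho(\Delta)=1-\alpha$. The rule is thus well defined and reproduces the anchor values.

Every admissible pair $(c_j,c_{j+1})$ is a nonnegative combination of $(\alpha,1-\alpha)$ and $(1-\alpha,\alpha)$. The rule maps these two pairs to $\rho$ and $1-\rho$, which are $\tilde\epsilon$-log-Lipschitz by Lemma 1. This proves the bound on each interval. Multiplying the bounds over consecutive intervals proves it globally.

Finally, $\tilde\epsilon=\epsilon+\frac2\Delta\ln\cosh(t/2)$. The stated inequalities follow from $0<\ln\cosh u<u$ and $\ln\cosh u\le u^2/2$ for $u>0$. ∎

### A.4 Proof of Theorem 1: Privacy under Axis-Wise Constraints

Fix $y$, an axis $\ell$ and all coordinates of $x$ other than $x_\ell$. Let $c_j$ be the expectation of $Z(y\mid a)$ when $a_\ell=j\Delta_\ell$ and the other coordinates are rounded by the rule. This sequence is an average of sequences admissible for $(\epsilon_\ell,\Delta_\ell)$, so it is admissible. By independence, applying the one-dimensional rule to it gives $x_\ell\mapsto KZ(y\mid x)$.

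Put $\epsilon'_\ell=\epsilon_\ell$ for the three-point rule and $\epsilon'_\ell=\tilde\epsilon_\ell$ for the two-point rule. Change one coordinate at a time and apply Proposition 2 or 3. Hölder's inequality then gives

$$KZ(y\mid x)\le e^{\sum_\ell\epsilon'_\ell|x_\ell-x'_\ell|}KZ(y\mid x')\le e^{\|(\epsilon'_\ell)_\ell\|_q\,d_p(x,x')}KZ(y\mid x').$$

This proves both privacy claims. The comparison in (a) follows from (3), because the sampled anchor is at most one step from $a$ on each axis. The two-point rule fixes every anchor, so it reproduces $Z$.

For the lower bound in (b), choose $\ell$ maximizing $\tilde\epsilon_\ell$ and put $\alpha=1/(1+e^{\epsilon_\ell\Delta_\ell})$. Take the binary table with $Z(1\mid a)=\alpha$ if $a_\ell=0$ and $Z(1\mid a)=1-\alpha$ otherwise. It satisfies (3). By Lemma 1, an extension with budget $\epsilon'$ must have

$$\epsilon'\Delta_\ell\ge F^{-1}(1-\alpha)-F^{-1}(\alpha)=\tilde\epsilon_\ell\Delta_\ell.$$

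For (c), let $Z$ be the restriction to $\hat{\mathcal X}$ of any $(\epsilon,d_1)$-mDP mechanism $z$. It satisfies (3). The sampled anchor is within $d_1$-distance $\frac32\|\boldsymbol\Delta\|_1$ of $x$, so $KZ\le e^{\frac32\epsilon\|\boldsymbol\Delta\|_1}z$ pointwise. Integrate against the loss and take the infimum over $z$. ∎

### A.5 Proof of Proposition 4: Concentrated Kernel

Put $\sigma=\epsilon$ if the grid is fine and $\sigma=0$ otherwise.

**Construction on one axis.** We drop the index $\ell$. For an integer $\nu\ge1$, let

$$\Phi_\nu(w)=\Big(\frac{\sin(\nu\pi w/(2D))}{\nu\sin(\pi w/(2D))}\Big)^2.$$

This is an even trigonometric polynomial of degree $\nu-1$, with $\Phi_\nu(0)=1$. For $|w|\le D$ we have $|\sin(\pi w/(2D))|\ge|w|/D$, so

$$0\le\Phi_\nu(w)\le\min\Big\{1,\Big(\frac D{\nu|w|}\Big)^2\Big\}.\tag{10}$$

If the grid is not fine, put $Q=1$. If it is fine, put

$$Q=\prod_{i=1}^b\big(\Phi_{2^{i+1}}\big)^{2^{b-i+1}},$$

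which has degree at most $4b2^b\le m/2$. We claim that in both cases

$$Q(w)e^{\sigma|w|}\le e\qquad\text{for }|w|\le D.\tag{11}$$

Only the fine case needs an argument. Recall that $\epsilon D\le2^b$. If $|w|\le2^{-b}D$, then $\epsilon|w|\le1$ and $Q\le1$. Otherwise $2^{-i}D\le|w|\le2^{1-i}D$ for some $1\le i\le b$. Then (10) gives $\Phi_{2^{i+1}}(w)\le1/4$, and so $Q(w)\le\exp(-2^{b-i+1})\le e^{-\epsilon|w|}$. This proves (11).

Now define

$$\nu=\Big\lceil\frac m{2s}\Big\rceil,\qquad T=\Phi_\nu^{\,s}\,Q,\qquad J_\ell=T\Big/\int_{-D}^DT.$$

Since $s(\nu-1)<m/2$, the degree of $T$ is at most $m-1$. Since $T\ge0$ and $T(0)=1$, the one-dimensional case of (6) gives $\int T\ge\Delta$.

Put $R=2s\Delta$, so that $D/\nu\le R$. By (10) and (11),

$$\mathbb E\big[|W_\ell|^se^{\sigma|W_\ell|}\big]\le\frac{2e}\Delta\int_0^\infty w^s\min\{1,(R/w)^{2s}\}\,dw=\frac{8es^2}{s^2-1}R^s\le(12s\Delta_\ell)^s.\tag{12}$$

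The last step uses $8es^2/(s^2-1)\le32e/3<6^s$ for $s\ge2$.

**From coordinates to the norm.** Consider any probability law under which $\|W_\ell\|_{L^s}\le12s\Delta_\ell$ for all $\ell$. We claim that under this law

$$\big\|\,\|W\|_p\,\big\|_{L^s}\le h.\tag{13}$$

If $p\le s$, Minkowski's inequality in $L^{s/p}$ gives the bound $12s\|\boldsymbol\Delta\|_p$. If $p>s$, then $s\ge\ln N$ and $\|W\|_p\le\|W\|_s$. This gives the bound

$$12s\|\boldsymbol\Delta\|_s\le12sN^{1/s}\|\boldsymbol\Delta\|_p\le12es\|\boldsymbol\Delta\|_p.$$

Both bounds are at most $h$. By (12), inequality (13) applies to $W\sim J$. Since $s\ge2$, we get $\mathbb E\|W\|_p^2\le h^2$.

**Exponential moment.** Suppose the grid is fine. Define a tilted law by

$$\tilde{\mathbb E}[\,\cdot\,]=\frac{\mathbb E[\,\cdot\;e^{\epsilon\|W\|_p}]}{\mathbb E\,e^{\epsilon\|W\|_p}}.$$

Let $W^{(\ell)}$ be $W$ with coordinate $\ell$ set to zero. Then $\|W^{(\ell)}\|_p\le\|W\|_p\le|W_\ell|+\|W^{(\ell)}\|_p$. Under the original law, $W_\ell$ and $W^{(\ell)}$ are independent, so

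$$\tilde{\mathbb E}|W_\ell|^s\le\mathbb E\big[|W_\ell|^se^{\epsilon|W_\ell|}\big]\,\frac{\mathbb E\,e^{\epsilon\|W^{(\ell)}\|_p}}{\mathbb E\,e^{\epsilon\|W\|_p}}\le(12s\Delta_\ell)^s.$$

Thus (13) applies to the tilted law, and $\tilde{\mathbb E}\|W\|_p\le h$. Jensen's inequality gives

$$\frac1{\mathbb E\,e^{\epsilon\|W\|_p}}=\tilde{\mathbb E}\,e^{-\epsilon\|W\|_p}\ge e^{-\epsilon h}.\qquad∎$$

### A.6 Proof of Theorem 2: Lossless Privacy and Near-Optimality

All convolutions are on $\mathbb T$.

**Part (a).** Fix $y$. Put $u=SZ_y$ and $f=KZ(y\mid\cdot)$. The function $u$ is periodic and even in each variable. Hence, for $g\in\Gamma$,

$$u(g)=Z(y\mid\phi(g)),\qquad\|\nabla u(g)\|_q=\|\nabla u(\phi(g))\|_q\le\epsilon u(g).$$

For fixed $x$, the products $J(x-w)u(w)$ and $J(x-w)\partial_\ell u(w)$ have degree at most $2m_k-1$ in each variable $w_k$. Applying (6) to the first gives

$$f(x)=\kappa\sum_{g\in\Gamma}J(x-g)u(g)=(J*u)(x).\tag{14}$$

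Differentiating and applying (6) to the second gives

$$\nabla f(x)=(J*\nabla u)(x)=\kappa\sum_{g\in\Gamma}J(x-g)\nabla u(g).$$

Since $J\ge0$,

$$\|\nabla f(x)\|_q\le\kappa\sum_{g\in\Gamma}J(x-g)\,\epsilon u(g)=\epsilon f(x).$$

By (1), $KZ$ is $(\epsilon,d_p)$-mDP.

**Part (b).** Put $\bar z_y=z_y\circ\phi$. This function is periodic, even in each variable and $\epsilon$-log-Lipschitz on $\mathbb R^N$. The functions $u_y=J*\bar z_y$ inherit these properties, and they sum to one. Each has degree at most $m_\ell-1$ in $x_\ell$, because $J$ does. Each is therefore a cosine polynomial in the range of $S$.

Define $Z(y\mid a)=u_y(a)$. Uniqueness of interpolation gives $SZ_y=u_y$, so (1) implies (7).

Let $V=W+W'$, where $W$ and $W'$ are independent with density $J$. By (14) and the symmetry of $J$,

$$KZ(y\mid x)=(J*J*\bar z_y)(x)=\mathbb E\,z\big(y\mid\phi(x+V)\big).\tag{15}$$

For $x\in\mathcal X$ we have $d_p(\phi(x+V),x)\le\|V\|_p$. Proposition 4 gives $\mathbb E\|V\|_p^2\le4h^2$. By (2) and convexity of TV, the total variation distance is at most $\frac\epsilon2\mathbb E\|V\|_p\le\epsilon h$.

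Privacy of $z$ and (15) also give

$$z(y\mid x)\,\mathbb E\,e^{-\epsilon\|V\|_p}\le KZ(y\mid x)\le z(y\mid x)\,\mathbb E\,e^{\epsilon\|V\|_p}.$$

The left expectation is at least $e^{-2\epsilon h}$ by Jensen's inequality. On a fine grid, the right expectation is at most $(\mathbb E\,e^{\epsilon\|W\|_p})^2\le e^{2\epsilon h}$.

**Part (c).** Part (a) gives $\mathrm{OPT}\le\mathrm{VAL}$. For the upper bounds, integrate the bounds of part (b) against the loss and take the infimum over $z$.

**Part (d).** Let $\psi_y$ be the product of the prior density and $L(\cdot,y)$, composed with $\phi$. It is $(G/|\mathcal X|)$-Lipschitz on $\mathbb R^N$. Take $z$ and $Z$ as in part (b). By (15) and evenness in each variable,

$$\mathcal L(KZ)-\mathcal L(z)=2^{-N}\sum_y\mathbb E\int_{\mathbb T}\psi_y(x)\big(\bar z_y(x+V)-\bar z_y(x)\big)\,dx.$$

Replace $V$ by $-V$, which has the same law, and then replace $x$ by $x+V$. Averaging the resulting expression with the original one gives

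$$\mathcal L(KZ)-\mathcal L(z)=-2^{-N-1}\sum_y\mathbb E\int_{\mathbb T}\big(\psi_y(x+V)-\psi_y(x)\big)\big(\bar z_y(x+V)-\bar z_y(x)\big)\,dx.$$

The first factor has absolute value at most $G\|V\|_p/|\mathcal X|$. By (2), the absolute values of the second factor sum over $y$ to at most $\epsilon\|V\|_p$. The torus has volume $2^N|\mathcal X|$. Hence

$$\mathcal L(KZ)-\mathcal L(z)\le\tfrac12G\epsilon\,\mathbb E\|V\|_p^2\le2G\epsilon h^2.$$

Taking the infimum over $z$ completes the proof. ∎

### A.7 Proof of Theorem 3: Lower Bound on the Number of Anchors

**Packing.** The unit $\ell_p$ ball lies in the $\ell_1$ ball of radius $N^{1-1/p}$. Its volume is therefore at most $(2N^{1-1/p})^N/N!\le(2eN^{-1/p})^N$.

The balls of radius $3r$ around a maximal $3r$-separated subset cover $\mathcal X$. Such a subset thus has at least $|\mathcal X|/(6erN^{-1/p})^N=40n$ points. Choose $x_1,\dots,x_P$ among them, with $P=40n$.

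Every point of the box is at distance at least $\frac12\|(D_\ell)_\ell\|_p\ge\frac12N^{1/p}|\mathcal X|^{1/N}>r$ from some corner. We can therefore choose $x_i'\in\mathcal X$ with $d_p(x_i,x_i')=r$. The $2P$ points are then pairwise at distance at least $r$.

**Choice of labels.** For $v\in\mathcal V$, let $\chi(v)\in\{0,1\}^P$ have $\chi_i(v)=1$ exactly when $v(x_i')>v(x_i)$.

No set of $n+1$ coordinates carries all binary patterns. Indeed, the corresponding functionals $v\mapsto v(x_i')-v(x_i)$ satisfy a linear relation with at least one positive coefficient. They cannot be positive exactly where the coefficients are positive.

Sauer's lemma [18] bounds the size of a set of patterns with this property by $\sum_{k\le n}\binom Pk\le(eP/n)^n$. Here $(eP/n)^n=(40e)^n<e^{5n}$. By Hoeffding's inequality, a uniform $\xi\in\{0,1\}^P$ is within Hamming distance $P/4$ of a fixed pattern with probability at most $e^{-P/8}=e^{-5n}$. Hence some $\xi$ differs from every $\chi(v)$ in more than $P/4$ coordinates.

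Give $x_i'$ the label $\xi_i$ and give $x_i$ the label $1-\xi_i$. Let the prior be uniform on these $2P$ points. The loss is 1 for reporting the wrong label and 0 otherwise.

**Comparison of losses.** Put $\beta=\frac12e^{-\epsilon r/2}$. By (2), every $(\epsilon,d_p)$-mDP mechanism has average error at least $\beta$ on each pair.

Let $A$ be the set of points labeled 0. By Lemma 1, $z_1(x)=F(\epsilon(d_p(x,A)-r/2))$ defines an $(\epsilon,d_p)$-mDP mechanism. Its error is at most $\beta$ at every labeled point, so $\mathrm{OPT}=\beta$.

Now take a member of the family, with $z_1=\Psi\circ v$. On a pair with $\chi_i(v)\ne\xi_i$, the value of $z_1$ at the point labeled 1 is at most its value at the point labeled 0. The average error on that pair is then at least $1/2$. Therefore

$$\mathcal L(z)\ge\tfrac34\beta+\tfrac18=\beta+\tfrac18\big(1-e^{-\epsilon r/2}\big)=\beta\big(\tfrac34+\tfrac14e^{\epsilon r/2}\big)\ge\beta e^{\epsilon r/8},$$

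where the last step uses convexity of the exponential. A guarantee of $e^\eta$ forces $r\le8\eta/\epsilon$, which rearranges to (9). ∎
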